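# The Wasserstein Constant between an Empirical Measure and the Uniform Measure in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $m_n$ be the empirical measure of $n$ independent uniform points in the $d$-dimensional unit ball, and let $\mu$ be the uniform measure. Suppose that $d$ is sufficiently large and $1\le p\le c_0d$, where $c_0>0$ is an absolute constant. We prove that the lower and upper limits of $n^{p/d}EW_p^p(m_n,\mu)$, as $n\to\infty$, are both
$$\Gamma(1+p/d)+\frac{p\,\sigma_d^2}{2d\,\Gamma(2-p/d)}\big(1+O(e^{-cd})\big).$$
Here $\sigma_d^2\sim\frac3{16}\sqrt{6\pi/d}\,\big(4/(3\sqrt3)\big)^d$ is the variance of the volume of the typical Poisson–Voronoi cell of mean volume one. In the same regime, the expected mass that an optimal coupling does not assign to the nearest sample point is $(1+O(e^{-cd}))\,\sigma_d/\sqrt\pi$.

**Keywords:** Wasserstein metric; empirical measure; semi-discrete transport; Poisson process; Voronoi cell

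**MSC:** 60B10; 60D05; 49Q22

## 1. Introduction

Article [1] estimates the Wasserstein metric between the empirical measure $m_n$ of $n$ uniform points in the unit ball and the uniform measure $\mu$. This quantity enters the study of the Ollivier curvature of random geometric graphs [2]. For $d\ge3$, the result of [1] is $\limsup_n n^{1/d}EW_1(m_n,\mu)\le5+2d+32\sqrt2$. We determine the true constant for large $d$, together with the exact asymptotics of its exponentially small correction.

The question has a simple meaning in the picture of point charges used in [1]. If the charges may be chosen freely, each point takes its Voronoi cell. The normalized cost of order $p$ then tends to $\Gamma(1+p/d)$, which is Zador's random quantization constant [3]. The empirical measure forces all charges to be equal, and the problem is to find the price of this constraint.

On the cube, a limiting constant is known to exist for $d\ge3$ and $p\ge1$ [4–6], and [7] shows that it does not depend on the boundary conditions. These results do not give its value. Explicit bounds valid for every $n$ appear in [8,9]. To our knowledge, the sharpest earlier estimate for large $d$ is Talagrand's [10]. It concerns $p=1$ on the cube and, in our normalization, gives $1+O(\log d/d)$. For the matching of two random samples, mean-field approximations and loop corrections have been studied non-rigorously in [11,12]. The leading term predicted there differs from the one in our problem.

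We show that the price of equal charges is governed by the variance $\sigma_d^2$ of the Poisson–Voronoi cell volume, whose order was found in [13]. For fixed $p\ge1$, Theorem 1 gives the constant as
$$\Gamma\Big(1+\frac pd\Big)+\Big(\frac{3\sqrt{6\pi}}{32}+o(1)\Big)\frac{p}{d^{3/2}}\Big(\frac4{3\sqrt3}\Big)^d,\qquad d\to\infty.\tag{1}$$
Theorem 2 determines how far the optimal coupling is from the nearest-point rule. In both theorems $n\to\infty$ first.

The proof linearizes the transport problem around the Voronoi tessellation. Linearization around the uniform density is the method of [14], and the Hessian of the semi-discrete dual problem is known to be a Laplacian on the graph of cells [15]. We prove that in high dimension this random Laplacian acts on the volume fluctuations essentially as a scalar. We then construct a coupling and a dual solution whose values agree beyond the order of the correction.

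## 2. Preliminary Estimation

**Notice:** Throughout, $d$ is sufficiently large and $1\le p\le c_0d$. We write $X\lesssim Y$ if $X\le d^Ce^{Cp}Y$ for an absolute constant $C$. The letter $c$ denotes a positive absolute constant that may change. The constant $c_0\le1/4$ is chosen last, so that each of the finitely many bounds $X\lesssim e^{-cd}Y$ below gives $X\le e^{-cd/2}Y$.

The volume $\mathrm{vol}$, also written $dx$, is Lebesgue measure divided by the Lebesgue measure $\omega_d$ of the unit ball. Thus $\mathrm{vol}\,B(x,s)=s^d$. We put
$$\rho=\frac4{3\sqrt3}=0.7698\ldots,\qquad\lambda=d^2,\qquad\theta=\lambda^{1/d}.$$

Let $\mathcal P$ be a Poisson process with intensity $\mathrm{vol}$ on $\mathbb R^d$. We write $E^0$ for expectation with a point added at the origin, and $D_zF$ for the change in $F$ when a point is added at $z$. We use the following facts from [16].

- The Mecke formula $E\sum_{x\in\mathcal P}F(x,\mathcal P)=\int EF(x,\mathcal P\cup\{x\})\,dx$, and its multivariate version.
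- The mass transport identity $E^0\sum_xF(0,x)=E^0\sum_xF(x,0)$ for translation-invariant $F$.
- The Poincaré inequality $\operatorname{Var}F\le\int E(D_zF)^2dz$.

**Definition 1.** Let $\Omega$ be a bounded Borel set with $\mathrm{vol}\,\Omega=1$ whose boundary has volume zero, for example the unit ball. Let $X_1,X_2,\dots$ be independent and uniform in $\Omega_n=n^{1/d}\Omega$. The random variable $T_n$ is the minimum of $\int|x-y|^p\,d\pi$ over all couplings $\pi$ of $\sum_{i\le n}\delta_{X_i}$ and $\mathrm{vol}|_{\Omega_n}$.

We arrange that $\mathcal P\cap\Omega_n=\{X_1,\dots,X_M\}$, where $M$ is Poisson with mean $n$. Then $E|M-n|\le\sqrt n$.

**Lemma 1 (Moments).** *Let $F$ be a Poisson functional with finite moments such that $|D_zF|\le b(z)$ for a deterministic function $b$. For $q=2,4,8,\dots$, we have $\|F-EF\|_q\le C_q(\|b\|_2+\|b\|_q)$.*

**Proof.** Assume $EF=0$. The case $q=2$ is the Poincaré inequality. Applied to $F^q$, that inequality gives
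$$EF^{2q}\le(EF^q)^2+C_q\big(\|b\|_2^2\,EF^{2q-2}+\|b\|_{2q}^{2q}\big).$$
Young's inequality absorbs the term containing $EF^{2q-2}$. Since $\|b\|_q\le\|b\|_2+\|b\|_{2q}$, the claim follows by induction. □

**Definition 2.** For a point $x$ of a configuration, the *cell* $C_x$ is its Voronoi cell intersected with $B(x,\theta)$. Put
$$V_x=\mathrm{vol}\,C_x,\qquad r_x=V_x-(1-e^{-\lambda}),\qquad\sigma^2=E^0r_0^2.$$
Then $E^0r_0=0$ and $|r_x|\le\lambda$. Let $\sigma_d^2$ be the variance, under $E^0$, of the volume of the whole Voronoi cell of the origin.

By Minkowski's inequality, $|\sigma-\sigma_d|\le\int_\lambda^\infty e^{-v/2}dv=2e^{-\lambda/2}$. Two balls of radius $\theta$ whose centers differ by $z$ meet in a set of volume at most
$$G(z)=(\theta^2-|z|^2/4)_+^{d/2}.$$
Hence $|D_zV_x|\le G(z-x)$. We have $G\le\lambda$ and
$$\int G\lesssim1,\quad\int G^2\lesssim\rho^d,\quad\int G^3\lesssim0.65^d,\quad\int G^4\lesssim\rho^{2d},\quad\|G*G\|_2^2\lesssim\rho^{2d}.\tag{2}$$
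Indeed, $\int G^q\lesssim[\max_s s(1-s^2/4)^{q/2}]^d$. For $q=1,2,3,4$, the maxima are $1$, $\rho$, $0.6495\ldots$ and $0.5724\ldots$, while $\rho^2=0.5925\ldots$. For the last bound, the inequality $1-u\le\frac12e^{1-2u}$ and Stirling's formula give $G\lesssim\gamma$, where $\gamma$ is the density of $N(0,2\theta^2I/d)$ with respect to $\mathrm{vol}$. Then $\|\gamma*\gamma\|_2^2=\gamma^{*4}(0)\le(e/8)^{d/2}\le\rho^{2d}$.

**Lemma 2 (Cell volume).** *Let $k(z)=-E^0D_zV_0=\int_{B(0,\theta)}e^{-|y|^d}1\{|y-z|<|y|\}\,dy$. Then $0\le\sigma^2-\|k\|_2^2\lesssim0.65^d$, and*
$$\sigma_d^2\sim\sigma^2\sim\tfrac3{16}\sqrt{6\pi/d}\;\rho^d.$$

**Proof.** Nothing here depends on $p$. For $y,y'\in B(0,\theta)$, let $I\le G(y-y')$ be the volume of $B(y,|y|)\cap B(y',|y'|)$. Then
$$\sigma^2=\iint_{B(0,\theta)^2}e^{-|y|^d-|y'|^d}(e^I-1)\,dy\,dy'.$$
Replacing $e^I-1$ by $I$ gives $\|k\|_2^2$, with an error between $0$ and $\iint I^2\le\int G^3$.

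Up to an error $e^{-\lambda}$, we have $k(z)=P(\xi^{1/d}\Theta_1>u)$. Here $u=|z|/2$, $\xi$ is a standard exponential variable, and $\Theta$ is independent of $\xi$ and uniform on the sphere. Locally uniformly in $u\in(0,1)$,
$$P(\Theta_1>u)\sim\frac{(1-u^2)^{(d-1)/2}}{u\sqrt{2\pi d}},$$
and a constant multiple of the right side is an upper bound for all $u$. Replacing $u$ by $u\xi^{-1/d}$ multiplies the right side by a factor tending to $\xi^\beta$, where $\beta=u^2/(1-u^2)$. This factor is at most $\max(1,\xi)^{\beta+1}$. Dominated convergence gives
$$k(z)\sim\Gamma(1+\beta)\frac{(1-u^2)^{(d-1)/2}}{u\sqrt{2\pi d}}.$$

Since $k\le G$, only a neighborhood of $|z|=s_0=2/\sqrt3$ contributes to $\|k\|_2^2$. At $s_0$ we have $\beta=1/2$, and $\log(s-s^3/4)$ has second derivative $-9/4$. Laplace's method yields
$$\|k\|_2^2\sim\frac2\pi\,\Gamma(3/2)^2\,\frac{s_0^{-3}}{1-s_0^2/4}\cdot\frac23\sqrt{\frac{2\pi}d}\,\rho^d=\frac3{16}\sqrt{\frac{6\pi}d}\,\rho^d.\qquad\square$$

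We next measure how much mass can pass cheaply from one cell to another.

**Definition 3.** For two points $x,x'$ of a configuration at distance $s$, put $\Delta_{xx'}(y)=|y-x'|^p-|y-x|^p$ and
$$v^+_{xx'}(H)=\mathrm{vol}\{y\in C_x:\Delta_{xx'}(y)\le H\}.$$
Define $v^-_{xx'}(H)$ in the same way, requiring also that $x'$ be the second nearest point to $y$. On the hyperplane bisecting $x$ and $x'$, write $\ell=|\bar y-x|$. Let $\nu$ be surface measure on this hyperplane divided by $\omega_d\,ps\,\ell^{p-2}$, and put
$$a(s)=\int_{\ell\le\theta}e^{-\ell^d}\,\nu(d\bar y).$$
Given $\delta>0$, the ordered pair $(x,x')$ is *regular* if
$$(1-e^{-\delta d})a(s)H\le v^-_{xx'}(H)\le v^+_{xx'}(H)\le(1+e^{-\delta d})a(s)H\quad\text{for all }0\le H\le e^{-2\delta d}.$$
Let $a_1$ and $a_2$ be the integrals of $a(|z|)$ over $\{4/3\le|z|\le3/2\}$ and $\{7/4\le|z|\le9/5\}$, respectively.

**Lemma 3 (Faces).** *The following hold for every sufficiently small fixed $\delta>0$, in the configuration $\mathcal P\cup\{x,x'\}$.*

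*(i) Let $4/3\le s\le9/5$. Then $(1-s^2/4)^{d/2}\lesssim a(s)\lesssim(1-s^2/4)^{d/2}$, and $v^+_{xx'}(H)\lesssim a(s)H$ for $H\le e^{-2\delta d}$. The pair is irregular with probability at most $(s/2+0.01)^d+2^{-d}$.*

*(ii) We have $a_1=\frac dp\Gamma(2-p/d)(1+O(e^{-cd}))$. For $H\le1/d$,*
$$\int_{|z|\notin[4/3,\,3/2]}Ev^+_{0z}(H)\,dz\lesssim e^{-cd}H.$$

**Proof.** (i) The set $\{\ell\le l\}$ is a $(d-1)$-dimensional ball of radius $(l^2-s^2/4)^{1/2}$. This gives the bounds on $a(s)$, and also $\nu\{\ell\le\theta+1/d\}\lesssim a(s)$.

Let $y$ lie on the side of $x$, at distance $t$ from the hyperplane, with projection $\bar y$. Then $|y-x|^2=\ell^2-st+t^2$ and $|y-x'|^2=\ell^2+st+t^2$. For $y\in B(x,\theta)$,
$$\Delta_{xx'}(y)\ge(s/2)^{p-1}(|y-x'|-|y-x|),$$
so $t\lesssim\Delta_{xx'}(y)$. Choose $t_0\lesssim e^{-2\delta d}$ so that $\Delta_{xx'}(y)\le2e^{-2\delta d}$ forces $t\le t_0$. For $t\le t_0$, we have $\Delta_{xx'}(y)=ps\ell^{p-2}t(1+O(pt_0))$ and
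$$B(\bar y,\ell-2t_0)\subset B(y,|y-x|)\subset B(y,|y-x'|)\subset B(\bar y,\ell+2t_0).$$
Integrating over $t$ gives
$$(1-Cpt_0)A^-H\le v^-_{xx'}(H)\le v^+_{xx'}(H)\le(1+Cpt_0)A^+H,$$
where
$$A^\pm=\nu\{\bar y:\ \ell\le\theta\pm t_0,\ \mathcal P\cap B(\bar y,\ell\mp2t_0)=\emptyset\}.$$
In particular, $v^+_{xx'}(H)\lesssim a(s)H$.

Let $m$ be the midpoint of $x$ and $x'$. Condition on $\mathcal P$ having no point in $B(m,s/2+0.01)$. This event fails with probability at most $(s/2+0.01)^d\le0.91^d$. The conditional means of $A^\pm$ differ from $a(s)$ by $\lesssim(t_0+0.91^d)a(s)$.

Adding a point $z$ outside this ball changes $A^\pm$ by at most
$$b(z)=\nu\{\bar y:\ \ell\le\theta+t_0,\ |z-\bar y|\le\ell+2t_0\},$$
and $\int b\lesssim a(s)$. Any $\bar y$ counted in $b(z)$ satisfies
$$2(z-m)\cdot(\bar y-m)\ge|z-m|^2-s^2/4-O(t_0)\ge0.01,$$
with $|z-m|\le3$ and $|\bar y-m|\le1$. The direction of $\bar y-m$ therefore lies in a spherical cap of relative measure at most $e^{-c_1d}$, for an absolute $c_1>0$. By the rotation invariance of $\nu$, we get $b\lesssim e^{-c_1d}a(s)$. Thus $\|b\|_q\lesssim e^{-c_1d/2}a(s)$ for all $q\ge2$.

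Take $\delta<c_1/4$. Lemma 1 with a large fixed $q$ and Markov's inequality show that both $A^\pm$ lie within $\frac12e^{-\delta d}a(s)$ of $a(s)$, except with conditional probability $2^{-d}$.

(ii) For any Borel set $S$,
$$\int_SEv^+_{0z}(H)\,dz=\int_{B(0,\theta)}e^{-|y|^d}\,\mathrm{vol}\{z\in S:\ |y|^p\le|z-y|^p\le|y|^p+H\}\,dy.$$
The whole shell around $y$ has volume
$$(|y|^p+H)^{d/p}-|y|^d\lesssim H\qquad(H\le1/d),\tag{3}$$
and this volume is asymptotic to $\frac dp|y|^{d-p}H$ as $H\to0$. If $|y|\ge0.99$, concentration on the sphere shows that all but a fraction $e^{-cd}$ of the shell satisfies $4/3\le|z|\le3/2$. The remaining $y$ have volume $0.99^d$. This proves the second assertion.

For the first assertion, divide by $H$ and let $H\to0$. We have $Ev^+_{0z}(H)/H\to a(|z|)$, with domination supplied by (i), and $\int e^{-|y|^d}|y|^{d-p}dy=\Gamma(2-p/d)$. □

Let $K$ and $K'$ be the probability densities $a(|z|)/a_1$ and $a(|z|)/a_2$ on their respective annuli. Lemma 3 gives
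$$1\le a_1\lesssim1,\qquad K\lesssim G,\qquad0.847^d\lesssim a_2,\qquad\|K'\|_\infty\lesssim(4/7)^d.\tag{4}$$
The last two bounds follow from $\big(\frac74\cdot\frac{\sqrt{15}}8\big)^d\lesssim a_2$, obtained by integrating over $7/4\le s\le7/4+1/d$.

For a function $u$ on the points, put $(Lu)_x=\sum_{x'}K(x-x')(u_x-u_{x'})$, and define $L'$ in the same way from $K'$. Set
$$r'=r-Lr,\qquad r''=r'-L'r'.$$
These are the excess volumes left after one and two rounds of exchange between cells. By mass transport, they have mean zero.

**Lemma 4 (Two exchanges).** *Under $E^0$,*
$$\|r_0\|_4\lesssim\rho^{d/2},\qquad\|r'_0\|_2\lesssim\rho^d,\qquad\|r''_0\|_1\lesssim(4/7)^{d/2}.\tag{5}$$
*Moreover,*
$$E^0\sum_xK(x)(r_0-r_x)_+^2=\sigma^2(1+O(e^{-cd})),\tag{6}$$
$$E^0\sum_xK(x)(r_0^4+r_x^4)\lesssim\rho^{2d},\qquad E^0\sum_xK'(x)(r'_0-r'_x)^2\lesssim\rho^{2d}.\tag{7}$$

**Proof.** Put $N=\sum_xK(x)$ and $N'=\sum_xK'(x)$. Lemma 1, (2) and (4) give
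$$\|r_0\|_4+\|N-1\|_4\lesssim\rho^{d/2},\qquad\|N'-1\|_8\lesssim(4/7)^{d/2}.$$

*The first exchange.* We have $r'_0=(1-N)r_0+F$, where $F=\sum_xK(x)r_x$. The first term has $L^2$ norm $\lesssim\rho^d$. The point at the origin changes $r_x$ by at most $G(x)$, so the Mecke formula gives $|E^0F|\le\int KG\lesssim\rho^d$. Also,
$$|D_zF|\le K(z)|r_z|+\sum_xK(x)G(z-x),$$
where $r_z$ is computed after adding $z$, so that $Er_z^2\le2\sigma^2+2G(z)^2$. The Poincaré inequality and (2) give
$$\operatorname{Var}F\lesssim\sigma^2\|K\|_2^2+\int K^2G^2+\|K*G\|_2^2+\|K\|_2^2\|G\|_2^2\lesssim\rho^{2d}.$$

*The second exchange.* We have $r''_0=(1-N')r'_0+F'$, where $F'=\sum_xK'(x)r'_x$. The first term has $L^1$ norm $\lesssim\|K'\|_2$. Since $E^0r_0''=0$, the same bound holds for $|E^0F'|$. By the symmetry of $L$,
$$F'=\sum_xK'(x)r_x-\sum_{x\ne x'}K(x-x')\big(K'(x)-K'(x')\big)r_x.$$
Using $|r_x|\le\lambda$ and $|D_zr_x|\le G(z-x)$, we obtain $|D_zF'|\lesssim J_z(K')$, where
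$$J_z(f)=f(z)+\sum_xG(z-x)\big(f(z)+f(x)\big)+\sum_{x\ne x'}G(z-x)G(x-x')\big(f(x)+f(x')\big).$$
The Cauchy–Schwarz inequality gives $J_z(K')^2\le J_z(1)J_z(K'^2)$. Because $G\le\lambda$ and $\int G\lesssim1$, we have $EJ_z(1)\lesssim1$, even after any three fixed points are inserted. Apply the Mecke formula to the sums in $J_z(K'^2)$, recalling that $K'(0)=0$, and integrate over $z$. This gives $\operatorname{Var}F'\lesssim\|K'\|_2^2\lesssim(4/7)^d$, and (5) follows.

*The sums.* By mass transport, the left side of (6) equals $E^0[r_0(Lr)_0]=\sigma^2-E^0[r_0r'_0]$. The last term is $\lesssim\rho^{3d/2}$ in absolute value, so Lemma 2 gives (6).

The first expression in (7) is at most $2\int K(x)E^0(|r_0|+G(x))^4dx\lesssim\rho^{2d}$. The second is at most $4E^0[N'r_0'^2]$. Now $N'\le2+2(N'-1)^4$ and $|r_0'|\le\lambda(1+2N)$. Hence this expression is $\lesssim\rho^{2d}+(4/7)^{2d}\lesssim\rho^{2d}$. □

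**Lemma 5 (Optimal transport).** *Both $\liminf_nET_n/n$ and $\limsup_nET_n/n$ are of the form*
$$\Gamma(1+p/d)+\frac{\sigma^2}{2a_1}\big(1+O(e^{-cd})\big).$$

**Proof.** The lower bound is (A3) in Appendix A, and the upper bound is (A6) in Appendix B. □

## 3. Main Results and Proofs

**Definition 4.** For probability measures $\mu_1,\mu_2$ on $\mathbb R^d$, the quantity $W_p^p(\mu_1,\mu_2)$ is the infimum of $\int|x-y|^p\,d\pi$ over their couplings $\pi$.

**Theorem 1.** *There are absolute constants $c_0,c>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $1\le p\le c_0d$. Let $\mu$ be the uniform measure on the unit ball, or on any set $\Omega$ as in Definition 1. Let $m_n$ be the empirical measure of $n$ independent points with law $\mu$. Then the lower and upper limits of $n^{p/d}EW_p^p(m_n,\mu)$, as $n\to\infty$, are both of the form*
$$\Gamma\Big(1+\frac pd\Big)+\frac{p\,\sigma_d^2}{2d\,\Gamma(2-p/d)}\big(1+O(e^{-cd})\big),$$
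*where the implied constant is absolute.*

**Proof.** By scaling, $n^{p/d}EW_p^p(m_n,\mu)=ET_n/n$. Apply Lemma 5, insert the value of $a_1$ from Lemma 3(ii), and use $|\sigma-\sigma_d|\le2e^{-\lambda/2}$. □

**Corollary 1.** *For fixed $p\ge1$, both limits are given by (1) as $d\to\infty$. For the ball of radius $R$, they are multiplied by $R^p$. For the cube $[0,1]^d$, they are multiplied by $\omega_d^{-p/d}$.*

**Proof.** Combine Theorem 1 with Lemma 2, and rescale. □

We next turn to the optimal coupling itself.

**Theorem 2.** *Under the assumptions of Theorem 1, let $\pi_n$ be any measurably chosen optimal coupling of $m_n$ and $\mu$. Put*
$$q_n=\pi_n\{(x,y):x\text{ is not the sample point nearest to }y\}.$$
*Then the lower and upper limits of $Eq_n$, as $n\to\infty$, are both of the form $\dfrac{\sigma_d}{\sqrt\pi}\big(1+O(e^{-cd})\big)$.*

**Proof.** Rescale to $\Omega_n$, keeping $\pi_n$ a probability measure. We use the clipped excess $\hat r$, the level $h$ and the dual pair $(\varphi,\psi)$ of Appendix A. For $y$ in a cell, let $x^\circ(y)$ be the nearest point of $\mathcal P$, and let $x^*(y)$ minimize $|x-y|^p-\varphi_x$ over $\mathcal P$. The other $y$ have density $e^{-\lambda}$ and can be ignored. The point $x^\circ(y)$ is also the nearest sample point, unless $y$ is within distance $\theta$ of $\partial\Omega_n$ or of one of the $|M-n|$ unshared points. These exceptions have expected volume $o(n)$.

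*Step 1: $\pi_n$ follows $x^*$.* The slack $|x-y|^p-\varphi_x-\psi(y)$ is nonnegative. By (A1), (A3) and (A6), the upper limit of its mean under $E\pi_n$ is at most $e^{-c_2d}\sigma^2$, for an absolute $c_2>0$. Put $t=e^{-c_2d/2}\sigma$. By Markov's inequality, pairs with slack above $t$ have limiting expected mass at most $t$.

Call $y$ *ambiguous* if two points of $\mathcal P$ have slack at most $t$ at $y$. Write $x=x^\circ(y)$. Every point $x'$ with slack at most $t$ satisfies $\Delta_{xx'}(y)\le3h$. By (3), the probability that two points other than $x$ satisfy this inequality is $\lesssim h^2$. Outside this event, an ambiguous $y$ satisfies
$$|\Delta_{xx'}(y)-(\varphi_{x'}-\varphi_x)|\le t\quad\text{for some }x'\ne x.$$
For a regular pair at distance $s\in[4/3,3/2]$, such $y$ have volume at most $a(s)(2t+6e^{-\delta d}h)$. By Lemma 3, all other pairs contribute $\lesssim e^{-cd}h$ on average. Since the exponent $\varepsilon$ in $h$ is small, $y$ is ambiguous with probability $O(e^{-cd}\sigma)$. Thus, in the limit, $\pi_n$ assigns $y$ to $x^*(y)$ except on expected mass $O(e^{-cd}\sigma)$.

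*Step 2: comparison of $x^*$ with $x^\circ$.* For $y\in C_0$, we have $x^*(y)\ne0$ exactly when $\Delta_{0x}(y)<\varphi_x-\varphi_0$ for some $x$. By (3), summing over $x$ overcounts by $\lesssim h^2$. Lemma 3 therefore gives
$$P(x^*\ne x^\circ)=E^0\sum_xK(x)(\hat r_0-\hat r_x)_++O(e^{-cd}\sigma).$$
By (7), replacing $\hat r$ by $r$ costs $\lesssim\rho^{2d}/h^3$, which is again $O(e^{-cd}\sigma)$.

*Step 3: normal approximation.* Write $I(f)=\sum_{z\in\mathcal P}f(z)-\int f$. The projection of $r_0$ on the first Poisson chaos is $-I(k)$. By Lemma 2, the remainder has $L^2$ norm $\lesssim0.65^{d/2}$. Put $f_x=k(\cdot-x)-k$. In the configuration $\mathcal P\cup\{0,x\}$,
$$E|r_0-r_x-I(f_x)|\lesssim G(x)+0.65^{d/2}.$$
The $K$-average of this bound is $O(e^{-cd}\sigma)$.

We have $\|f_x\|_2^2=2\|k\|_2^2-2(k*k)(x)$, and
$$\int K\,(k*k)\lesssim\|G\|_2\|G*G\|_2\lesssim\rho^{3d/2}.$$
Hence $\|f_x\|_2=\sqrt2\,\sigma(1+O(e^{-cd}))$ outside a set of $x$ of $K$-measure $O(e^{-cd})$. For every $x$, we have $\|f_x\|_2\le\sqrt2\,\sigma$.

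By [17], the $W_1$ distance between $I(f)/\|f\|_2$ and a standard normal variable is at most $\|f\|_3^3/\|f\|_2^3$. Here $\|f_x\|_3^3\lesssim0.65^d$, whereas $\rho^{3/2}>0.675$. Consequently,
$$\int K(x)\,E[I(f_x)_+]\,dx=\frac{\sqrt2\,\sigma}{\sqrt{2\pi}}\big(1+O(e^{-cd})\big).$$
The three steps prove the theorem. □

## 4. Conclusions

In high dimension, the constant in the rate studied in [1] is the nearest-point constant $\Gamma(1+p/d)$ plus a positive, exponentially small term, and we have found the exact asymptotics of that term. The proof of Theorem 2 also identifies the optimal coupling to first order. Each sample point adds to its cost a surcharge proportional to the clipped excess volume of its Voronoi cell.

We have not computed $c_0$ and $d_0$, and the results do not cover small dimensions or a fixed sample size. The factor $\Gamma(2-p/d)$ has a pole at $p=2d$. This suggests a change of behavior at that order, but our proof does not reach it.

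## Appendix A. The Lower Bound of $ET_n$

Fix $\varepsilon>0$, small compared with $\delta$ and the other exponents in Lemma 3, and put $h=\rho^{d/2}e^{\varepsilon d}$. Let $\hat r_x$ be $r_x$ clipped to $[-h,h]$, and set $\varphi_x=-\hat r_x/a_1$ for $x\in\mathcal P$. Define
$$\psi(y)=\min_{x\in\mathcal P}\big(|x-y|^p-\varphi_x\big)$$
if $y$ lies in a cell, and $\psi(y)=0$ otherwise. Then $|\psi|\le\lambda+1$. Give the sample points outside $\mathcal P$ the value $\varphi=-(\lambda+1)$.

With these choices, $\varphi_x+\psi(y)\le|x-y|^p$ for all sample points $x$ and all $y$. Therefore $T_n\ge\sum_{i\le n}\varphi_{X_i}+\int_{\Omega_n}\psi$. By stationarity and $E|M-n|\le\sqrt n$,
$$\frac1nE\Big[\sum_{i\le n}\varphi_{X_i}+\int_{\Omega_n}\psi\Big]\longrightarrow\mathcal D:=E^0\varphi_0+E^0\int_{C_0}\psi.\tag{A1}$$

For $y\in C_0$, we have $\psi(y)\ge|y|^p-\varphi_0-\sum_x(\varphi_x-\varphi_0-\Delta_{0x}(y))_+$. Integration gives
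$$\mathcal D\ge\int_0^\lambda v^{p/d}e^{-v}dv+E^0[\varphi_0(1-V_0)]-E^0\sum_x\int_0^{(\varphi_x-\varphi_0)_+}v^+_{0x}(H)\,dH=:I_1+I_2-I_3.\tag{A2}$$

The first term is $I_1=\Gamma(1+p/d)-O(\lambda e^{-\lambda})$. Since $r_0^2-\hat r_0r_0\le r_0^4/h^2$, (5) gives
$$I_2\ge\frac{\sigma^2}{a_1}\big(1-O(e^{-cd})\big).$$

For $I_3$, note that $(\varphi_x-\varphi_0)_+\le\min\{2h,(r_0-r_x)_+/a_1\}$. By (6), regular pairs with $4/3\le|x|\le3/2$ contribute at most
$$\frac{1+e^{-\delta d}}{2a_1}E^0\sum_xK(x)(r_0-r_x)_+^2=\frac{\sigma^2}{2a_1}\big(1+O(e^{-cd})\big).$$
By Lemma 3(i), irregular pairs in this range contribute $\lesssim0.76^dh^2$. By Lemma 3(ii), pairs outside this range contribute $\lesssim e^{-cd}h^2$. As $\varepsilon$ is small, both quantities are exponentially smaller than $\sigma^2/a_1$. Thus
$$\liminf_{n\to\infty}\frac{ET_n}n\ge\mathcal D\ge\Gamma(1+p/d)+\frac{\sigma^2}{2a_1}\big(1-O(e^{-cd})\big).\tag{A3}$$

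## Appendix B. The Upper Bound of $ET_n$

We first modify the Voronoi assignment of $\mathcal P$ so that almost all mass is served. We then transport the small remainder inside $\Omega_n$.

### Appendix B.1. The Exchanges between Cells

For an ordered pair of points at distance $s$, put
$$H_{xx'}=\begin{cases}(r_x-r_{x'})_+/a_1,&4/3\le s\le3/2,\\(r'_x-r'_{x'})_+/a_2,&7/4\le s\le9/5,\\0,&\text{otherwise.}\end{cases}$$
The planned transfer from $x$ to $x'$ has volume $a(s)H_{xx'}$. The planned net outflow from $x$ is then $(Lr)_x+(L'r')_x$.

Call the pair *usable* if it is regular and $H_{xx'}\le\frac12e^{-2\delta d}$. For a usable pair, consider the $y\in C_x$ whose second nearest point is $x'$. Hand over to $x'$ those with the smallest values of $\Delta_{xx'}$, up to the planned volume. Regularity ensures that enough volume is available, and that the added cost is at most
$$\frac{a(s)H_{xx'}^2}{2(1-e^{-\delta d})}.$$
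The sets handed over for different ordered pairs are disjoint. No transfer is made for unusable pairs.

For $y$ in a cell, let $\tau(y)$ be its resulting owner, and put $U_x=\mathrm{vol}\,\tau^{-1}(x)$. We send the fraction $g(y)=\min(1,1/U_{\tau(y)})$ of the mass at $y$ to $\tau(y)$. Outside the cells we put $g(y)=0$ and $\tau(y)=y$.

Each point receives mass at most one, and $|\tau(y)-y|\le2$. The construction commutes with isometries. The pair $(\tau(y),g(y))$ is determined by $\mathcal P\cap B(y,10)$.

### Appendix B.2. The Estimation of the Cost and the Unserved Mass

By (6), the first range of distances adds a mean cost of at most $\frac{\sigma^2}{2a_1}(1+O(e^{-cd}))$ per point. By (4) and (7), the second range adds $\lesssim\rho^{2d}/a_2\lesssim0.7^d$. Therefore
$$E\big[g(0)|\tau(0)|^p\big]\le\Gamma(1+p/d)+\frac{\sigma^2}{2a_1}\big(1+O(e^{-cd})\big).\tag{A4}$$

If all planned transfers were made, $U_x$ would equal $1-e^{-\lambda}+r''_x$. Mass transport thus gives
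$$1-Eg(0)=E^0(1-U_0)_+\le e^{-\lambda}+\|r_0''\|_1+2E^0\sum_xa(|x|)H_{0x}1\{(0,x)\text{ is unusable}\}.$$
By (5), $\|r''_0\|_1\lesssim(4/7)^{d/2}\le0.756^d$. The last sum has four parts.

- Irregular pairs in the first range contribute $\lesssim\rho^{d/2}\,0.76^{d/2}$, by the Cauchy–Schwarz inequality, (6) and Lemma 3(i).
- Irregular pairs in the second range contribute $\lesssim\rho^d\,0.91^{d/2}$, by the same argument with (7).
- Pairs in the first range with $H_{0x}>\frac12e^{-2\delta d}$ contribute $\lesssim e^{6\delta d}\rho^{2d}$, by the fourth moment bound in (7).
- Pairs in the second range with $H_{0x}>\frac12e^{-2\delta d}$ contribute $\lesssim e^{2\delta d}\rho^{2d}/a_2\lesssim e^{2\delta d}\,0.7^d$, by the second moment bound in (7).

Since $\rho>0.769$, for small $\delta$ we obtain
$$1-Eg(0)\lesssim e^{-cd}\rho^d.\tag{A5}$$

### Appendix B.3. The Transport of the Remainder

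Keep the part of this assignment for which $y\in\Omega_n$ and $\tau(y)\in\{X_1,\dots,X_n\}$. Its expected cost is at most $n$ times the left side of (A4). Let $\alpha$ and $\beta$ be the unused parts of $\sum_{i\le n}\delta_{X_i}$ and $\mathrm{vol}|_{\Omega_n}$. They have the same total mass, whose expectation is at most $n(1-Eg(0))+o(n)$.

We use the standard dyadic construction, as in [5]. Take nested grids of cubes, with diameter $2^jR$ at level $j$, where $R=400$. Since $\omega_d\le(2\pi e/d)^{d/2}$, a cube of level $j$ has volume $w_j\ge(2^jR/5)^d$. Place the grids so that $\Omega_n$ lies in one cube of level $j_n$, with $2^{j_n}=O(n^{1/d})$. Here the constant may depend on $d$ and $\Omega$. Matching as much mass as possible at each successive level couples $\alpha$ and $\beta$ at cost at most
$$R^p\alpha(\Omega_n)+\sum_{j<j_n}(2^{j+1}R)^p\sum_{Q\text{ of level }j}|\alpha(Q)-\beta(Q)|.$$

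Fix a level, and define
$$F_Q(y)=g(y)\,1\{y,\tau(y)\in\Omega_n\}\,\big(1_Q(\tau(y))-1_Q(y)\big).$$
Then
$$\alpha(Q)-\beta(Q)=\#\{i\le n:X_i\in Q\}-\mathrm{vol}(Q\cap\Omega_n)-\int F_Q,$$
up to errors whose absolute values sum over $Q$ to at most $2|M-n|$.

The law of $(g(y),\tau(y)-y)$ does not depend on $y$ and is unchanged when the displacement is reversed. Hence $E\int F_Q=0$. The variables $F_Q(y)$ and $F_Q(y')$ are independent when $|y-y'|>20$, and $\sum_QF_Q(y)^2\le2$. It follows that
$$\sum_Q\operatorname{Var}\int F_Q\le2\cdot20^dn.$$
The variances of the sample counts sum to at most $n$. If $N_j$ cubes of level $j$ meet $\Omega_n$, the Cauchy–Schwarz inequality gives
$$E\sum_Q|\alpha(Q)-\beta(Q)|\le3\,(20^d\,nN_j)^{1/2}+2\sqrt n.$$

For fixed $j$, we have $N_j/n\to1/w_j$, and $N_jw_j/n$ is bounded uniformly in $n$ and $j<j_n$. As $p\le d/4$, the terms $2\sqrt n$ contribute $O(n^{1/2+p/d})=o(n)$ in total. By dominated convergence, the upper limit of the expected cost of the remainder, divided by $n$, is at most
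$$R^p(1-Eg(0))+3\sum_{j\ge0}(2^{j+1}R)^p\Big(\frac{100}{2^jR}\Big)^{d/2}\lesssim e^{-cd}\rho^d+2^{-d},$$
where we used (A5). This is exponentially smaller than $\sigma^2/a_1$. Together with (A4), it proves
$$\limsup_{n\to\infty}\frac{ET_n}n\le\Gamma(1+p/d)+\frac{\sigma^2}{2a_1}\big(1+O(e^{-cd})\big).\tag{A6}$$
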